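# Empty Hints That Cannot Be Left Out: Learning Unit Refutation Complete Sentences With CNF Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin's derivation query tells a learner whether a clause follows from the unknown sentence, and adds one bit: whether a single clause of the sentence subsumes it. For Horn sentences this bit turned out to be unnecessary. We show that it matters for the unit refutation complete sentences, the CNF sentences for which forward chaining detects every inconsistency. With derivation and equivalence queries they can be learned in polynomial time. With entailment and equivalence queries, a learner with CNF hypotheses needs $2^{s^{\Omega(1)}}$ queries, or hypotheses with that many clauses, on some targets of size $s$. For unrestricted hypotheses, polynomial-time prediction with entailment queries is at least as hard as predicting arbitrary DNF formulas with membership queries.

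## 1 Introduction

A *sentence* is a conjunction of clauses over a known set $V$ of variables. The learner must identify an unknown sentence $\phi_*$. We compare three types of queries:

1. An *equivalence query* proposes a sentence $\phi$. Unless $\phi$ is equivalent to $\phi_*$, the teacher returns a *counterexample*, a clause implied by exactly one of the two.

2. An *entailment query* asks whether $\phi_*$ implies a given clause.

3. A *derivation query* [1] is an entailment query whose answer also says whether the clause is *subsumed*, that is, whether it contains a clause of $\phi_*$.

Each total assignment corresponds to the clause that it alone falsifies. So membership queries are a special case of entailment queries, and an assignment on which $\phi$ and $\phi_*$ differ can serve as a counterexample.

Angluin [1] learned Horn sentences by forward chaining with derivation queries. The answer "subsumed" is all that remains there of a hint, and it is the only part of the protocol that depends on how $\phi_*$ is written. Angluin, Frazier and Pitt [4] and Frazier and Pitt [9] then learned Horn sentences without it. One might expect the bit to be removable whenever forward chaining suffices for reasoning. We show that it is not.

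A partial assignment is *closed* under $\phi$ if every clause of $\phi$ has a true literal or two unassigned literals. Forward chaining, or *unit propagation*, either falsifies a clause or reaches a closed assignment. A sentence is *unit refutation complete* (URC) if every partial assignment closed under it extends to a model. This class was introduced by del Val [7]. It contains the Horn sentences and their renamings, and coincides with the class SLUR [11, 18]. The method of [1] extends to it with little change.

**Theorem 1** *Let $\phi_*$ be URC, and let $\phi_0$ consist of all but $D$ of its clauses. Given $\phi_0$, the algorithm UCL finds a sentence equivalent to $\phi_*$ in polynomial time, using at most $D+1$ equivalence queries and $O(D|V|)$ derivation queries.*

Our main result is that entailment queries cannot take the place of derivation queries.

**Theorem 2** *For each sufficiently large $n$ there are a sentence $K$ and a distribution on URC sentences $\phi_*$ containing $K$, all of size polynomial in $n$, with the following property. Suppose that a learner is given $K$, and*

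- *makes at most $2^{n/2}$ entailment and equivalence queries and at most $n/2$ derivation queries, and*
- *uses as hypotheses and as output only CNF sentences over $V$ with at most $2^{n/2}$ clauses.*

*Then, for a suitable choice of counterexamples, its output is equivalent to $\phi_*$ with probability $2^{-\Omega(n)}$. The learner may be randomized and use unlimited time, and its entailment queries may be arbitrary Boolean formulas.*

These targets are close to Horn. After all variables are complemented, every clause unknown to the learner is Horn, and so is every clause of $K$ with more than three literals.

Some restriction on hypotheses is needed in Theorem 2, since majority votes learn any class of short sentences with polynomially many equivalence queries [2]. For unrestricted hypotheses we therefore consider running time, in the prediction model of [5]. The algorithm receives $V$, a bound $s$ on the size of the target, and $\epsilon>0$. It draws labelled assignments from an arbitrary unknown distribution and asks queries. It must then label a fresh assignment, with no further queries, and err with probability at most $\epsilon$. A class is *predictable* if this can be done in time polynomial in $|V|$, $s$ and $1/\epsilon$. Polynomial-time exact learning with any polynomial-time evaluable hypotheses implies predictability [2].

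**Theorem 3** *If URC sentences are predictable with entailment queries, then DNF formulas are predictable with membership queries.*

Suppose there are one-way functions secure against polynomial-size circuits. Angluin and Kharitonov [5] proved that DNF formulas are then predictable with membership queries only if they are predictable without queries. Under this assumption, Theorem 3 shows that URC sentences are predictable with entailment queries *if and only if* DNF formulas are predictable from random examples alone. (The converse direction is the duality of CNF and DNF.) The latter task is hard if suitable local pseudorandom generators with arbitrary polynomial stretch exist [6].

The closest positive work concerns the smaller class of *propagation complete* sentences, for which unit propagation also finds every implied literal. Kučera and Savický [16] characterize these by Horn functions on literals, and Kučera [15] uses this to apply Horn learning to them. Hermo and Ozaki [14] learn another extension of Horn, the multivalued dependency formulas, with membership and equivalence queries.

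On the negative side, Frazier [8] showed that allowing two positive literals per clause makes learning with membership queries as hard as it is for general CNF. Query lower bounds for general CNF were proved in [3] for equivalence queries alone, and in [13] with membership queries when hypotheses are only modestly larger than the target. Theorem 2 applies in particular to learners for general CNF, but its targets also admit complete reasoning by forward chaining.

## 2 The algorithm *UCL*

*UCL* is the algorithm *NIHL* of [1] with literals in place of variables. Its input is a set $\phi$ of clauses of $\phi_*$, possibly empty.

**The procedure *UCL*($\phi$)**

1. Propose $\phi$ in an equivalence query, and stop if it is correct. Otherwise let $C$ be the counterexample.

2. Make the literals of $C$ false and apply unit propagation with $\phi$, obtaining $\rho$. Let $C_\rho$ be the clause consisting of all literals false under $\rho$.

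3. Ask derivation queries on $C_\rho$, and on $C_\rho\vee\ell$ for each unassigned literal $\ell$, until a subsumed clause is found.

4. Go through the literals of that clause, deleting each one whose deletion leaves a subsumed clause. Add the result to $\phi$ and return to step 1.

**Proof of Theorem 1.** Inductively $\phi$ is part of $\phi_*$, so $C$ follows from $\phi_*$ and not from $\phi$. Step 2 therefore meets no conflict, and $\rho$ is closed under $\phi$. No model of $\phi_*$ extends $\rho$. Since $\phi_*$ is URC, one of its clauses has no true literal and at most one unassigned literal, so step 3 succeeds.

Step 4 ends with a minimal subsumed clause, which is a clause of $\phi_*$. This clause has no true literal and at most one unassigned literal under $\rho$, so it is not yet in $\phi$. Thus at most $D$ clauses are added, each at a cost of at most $3|V|+1$ derivation queries. ∎

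## 3 The sentences $\phi[\mathcal R]$

We construct a sentence $K$ whose models describe lists of codewords. A model will describe either a single codeword or a long list. The unknown clauses will exclude single codewords, but they will almost never exclude a given long list. The difficulty is to rule out the lists of intermediate length while keeping unit propagation complete on every partial assignment.

**The code.** Let $q$ be a prime with $6n^5\le q\le 12n^5$. For $r\in\mathbb F_q$, define a hash $h_r$ of binary strings by giving the empty string the value $0$ and setting
$$h_r(ub)=r\,h_r(u)+b .$$
As functions of $r$, the hashes of two distinct strings of the same length $l\le n$ are distinct polynomials of degree less than $l$. So they agree for fewer than $n$ values of $r$.

A *coordinate* is a pair $(l,r)$ with $1\le l\le n$ and $r\in\mathbb F_q$, and $l$ is its *level*. Number the coordinates $1,\dots,Q$, where $Q=nq$. A string $u$ of length at least $l$ has at $(l,r)$ the value
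$$\bigl(h_r(u_1\cdots u_{l-1}),\ u_l\bigr).$$

A *statement* assigns to one coordinate a value $(a,b)\in\mathbb F_q\times\{0,1\}$, and $b$ is its *bit*. Let $\Sigma$ be the set of all $2nq^2$ statements. Distinct statements about the same coordinate are *rivals*. Let $S(u)$ be the set of statements of level at most $|u|$ that are true of $u$.

The following sets of statements are *forbidden*:

- two rivals;
- two statements of the same level with different bits;
- one statement of level 1 with value $(a,b)$, where $a\ne0$;
- two statements giving $(a,b)$ to $(l,r)$ and $(a',b')$ to $(l+1,r)$, where $a'\ne ra+b$.

A set with one statement for each coordinate has no forbidden subset exactly when it is $S(u)$ for some $u\in\{0,1\}^n$.

**The sentence $K$.** There is a variable $x_\alpha$ for each $\alpha\subseteq\Sigma$ with $|\alpha|\le3$. We abbreviate $x_{\{\beta\}}$ and $x_{\{\beta,\gamma\}}$ to $x_\beta$ and $x_{\beta\gamma}$. For each statement $\beta$ there are further variables $e_{\beta,0},\dots,e_{\beta,Q-1}$. We write
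$$d_\beta=e_{\beta,0},\qquad e_{\beta,Q}=x_\beta .$$
Informally, $x_\alpha$ says that some string on the list satisfies $\alpha$, and $d_\beta$ says that every string on the list satisfies $\beta$.

Let $\Delta(\beta,\alpha)$ be the disjunction of the variables $x_{\beta\gamma}$ for which $\gamma$ is a rival of a member of $\alpha$. The clauses of $K$ are as follows. Here $\beta,\gamma$ range over statements, $\alpha$ over sets of at most three statements, and $j$ over $1,\dots,Q$.

- **(K1)** $x_\emptyset$, and $\neg x_\alpha$ for each forbidden $\alpha$.
- **(K2)** $x_\alpha\to x_{\alpha'}$ for $\alpha'\subset\alpha$.
- **(K3)** $x_\alpha\to\bigvee_{\gamma\text{ about }j}x_{\alpha\cup\{\gamma\}}$ for $|\alpha|\le2$.
- **(K4)** $e_{\beta,j-1}\to e_{\beta,j}$.
- **(K5)** $e_{\beta,j}\to e_{\beta,j-1}\vee\Delta(\beta,\{\gamma\})$ for $\gamma$ about coordinate $j$.
- **(K6)** $d_\beta\to x_\alpha\vee\Delta(\beta,\alpha)$.
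- **(K7)** $d_\beta\to d_\gamma\vee\Delta(\beta,\{\gamma\})$.
- **(K8)** $d_\beta\wedge x_\gamma\to x_{\beta\gamma}$.

Some instances are tautologies, which does no harm. The sentence can be written down in time polynomial in $n$, and only (K8) has two negative literals. Clauses (K1)–(K3) express the familiar condition of strong 3-consistency [10].

For a family $\mathcal R$ of subsets of $\Sigma$, put
$$\phi[\mathcal R]=K\ \wedge\bigwedge_{R\in\mathcal R}\ \bigwedge_{\beta\in\Sigma}\Bigl(d_\beta\to\bigvee_{\gamma\in R}x_{\beta\gamma}\Bigr).$$

**The intended models.** Call a nonempty set $F\subseteq\{0,1\}^n$ *admissible* if $|F|=1$, or if no statement is true of exactly one member of $F$. For such $F$ define an assignment $y_F$ as follows.

- $x_\alpha$ is true when $\alpha\subseteq S(u)$ for some $u\in F$.
- $e_{\beta,j}$ is true when all members of $F$ satisfy $\beta$, or when two members satisfying $\beta$ differ in one of the first $j$ coordinates.

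Admissibility makes the two definitions of $e_{\beta,Q}=x_\beta$ agree. We write $y_u$ for $y_{\{u\}}$. The true variables of $y_u$ are the $x_\alpha$ with $\alpha\subseteq S(u)$ and the $e_{\beta,j}$ with $\beta\in S(u)$.

A set $\alpha$ is *present* in a total assignment if $x_\alpha$ is true, and a statement $\gamma$ is present if $\{\gamma\}$ is.

**Lemma 1** *For admissible $F$, the assignment $y_F$ satisfies $K$. A model of $K$ satisfies $\phi[\mathcal R]$ if every $R\in\mathcal R$ contains a present statement. For the model $y_u$ this condition is also necessary.*

*Proof.* Clauses (K1)–(K4) and (K8) are immediate. If $e_{\beta,j}$ is true and $e_{\beta,j-1}$ is false, then two members satisfying $\beta$ differ at coordinate $j$. Given $\gamma$ about $j$, one of the two satisfies a rival of $\gamma$, which proves (K5). If $d_\beta$ is true and $\Delta(\beta,\alpha)$ is false, then every member satisfies $\alpha$. This proves (K6) and (K7).

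The second assertion follows from (K8). For the third, consider the added clauses with any $\beta\in S(u)$. ∎

**Closed partial assignments.** Fix a partial assignment $\rho$ closed under $K$. Call a variable *live* if it is true or unassigned. We use two consequences of closure for a clause $v\to w_1\vee\dots\vee w_k$ of $K$. If $v$ is live, then some $w_i$ is live. If $v$ is true and all the $w_i$ but one are false, then the remaining one is true.

Put $S_\beta=\{\gamma: x_{\beta\gamma}\text{ is live}\}$. If $d_\beta$ is live, then so is $x_\beta$ by (K4), and $S_\beta$ has at least one statement for each coordinate by (K3). Call $\beta$ *settled* if $S_\beta$ has exactly one statement for each coordinate.

**Lemma 2** *Let $\rho$ be closed under $K$.*

*(a) If $\beta$ is settled and $d_\beta$ is live, then $S_\beta=S(u)$ for some $u\in\{0,1\}^n$, and $y_u$ extends $\rho$.*

*(b) If there is no such $\beta$, then $\rho$ extends to a model of $K$ in which every live $x_\alpha$ is true.*

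*Proof.* (a) For $\alpha\subseteq S_\beta$, every variable of $\Delta(\beta,\alpha)$ is false. By (K6), $x_\alpha$ is therefore live for each such $\alpha$ of size at most three. By (K1), $S_\beta$ has no forbidden subset, so $S_\beta=S(u)$ for some $u$. By (K7) and (K4), each $e_{\gamma,j}$ with $\gamma\in S(u)$ is live too. Thus every variable true in $y_u$ is live.

Suppose that some variable false in $y_u$ is true in $\rho$. By (K2) or (K4), $x_\gamma$ is true in $\rho$ for some $\gamma\notin S(u)$. But $x_{\beta\gamma}$ is false, so closure under (K8) makes $d_\beta$ false. This is a contradiction.

(b) Consider a statement $\beta$ with $d_\beta$ unassigned. It is not settled, so there is a first coordinate $j(\beta)$ for which $S_\beta$ has two statements. Call the variables $e_{\beta,j}$ with $0\le j<j(\beta)$ *lowered*. Since $j(\beta)\le Q$, no $x_\alpha$ is lowered.

No lowered variable is true in $\rho$. Indeed, for $1\le j<j(\beta)$, let $\gamma$ be the one statement of $S_\beta$ about $j$. Then $\Delta(\beta,\{\gamma\})$ is false, so (K5) passes truth from $e_{\beta,j}$ to $e_{\beta,j-1}$. A true lowered variable would thus make $d_\beta$ true.

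Extend $\rho$ by making all lowered variables false and all other live variables true. Note that $d_\beta$ is true in the extension only if it is true in $\rho$.

Clauses (K1) hold by closure. For (K8), if $d_\beta$ is true in $\rho$ and $x_\gamma$ is live, closure makes $x_{\beta\gamma}$ live, and so the clause holds. Every other clause has a single antecedent, and if that is live then the clause has a live consequent. Such a clause can fail only if this consequent is lowered. There are three cases.

- In (K4), if $e_{\beta,j}$ is lowered, so is the antecedent.
- In (K5), suppose $e_{\beta,j-1}$ is lowered. If $j<j(\beta)$, the antecedent is lowered. If $j=j(\beta)$, one of the two statements of $S_\beta$ about $j$ is a rival of $\gamma$, so $\Delta(\beta,\{\gamma\})$ is true.
- In (K7), suppose $d_\beta$ is true and $\Delta(\beta,\{\gamma\})$ is false in the extension. The same is then so in $\rho$, and closure makes $d_\gamma$ true in $\rho$.

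Hence the extension satisfies $K$. ∎

**Lemma 3** *Let $\rho$ be closed under $K$. Suppose that $S_\beta$ meets every $R\in\mathcal R$ whenever $d_\beta$ is live. Then $\rho$ extends to a model of $\phi[\mathcal R]$. In particular, $\phi[\mathcal R]$ is URC for every family $\mathcal R$.*

*Proof.* In case (a) of Lemma 2, $S(u)=S_\beta$ meets every $R$, so $y_u$ is a model by Lemma 1. In case (b), take the extension given there. If it makes $d_\beta$ true, then $d_\beta$ was live, so each added clause for $\beta$ contains a live variable $x_{\beta\gamma}$, which is now true.

Finally, every partial assignment closed under $\phi[\mathcal R]$ meets the hypotheses of the lemma. ∎

**There are no intermediate lists.** Call a model of $K$ *wide* if more than $nQ$ statements are present in it. Only $Q$ are present in $y_u$. The next proof recovers a short list one prefix at a time, a device related to recursive decoding in group testing [17].

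**Lemma 4** *Every model of $K$ is wide or equals $y_u$ for some $u$.*

*Proof.* Let $y$ be a model that is not wide. Its present sets are closed under subsets and contain no forbidden subset. By (K3), a present set of size at most two can be *extended* to a present set that includes a statement about any prescribed coordinate.

Say that a present statement $\beta$ *fixes* a string $u$ if every present set $\{\beta,\gamma\}$, with $\gamma$ of level at most $|u|$, has $\gamma\in S(u)$. Extending $\{\beta\}$ then shows that every statement of $S(u)$ is present. We prove the following for $l=1,\dots,n$:

> There is a coordinate $j_l$ such that every present statement about $j_l$ fixes a string of length $l$.

Any coordinate of level 1 serves as $j_1$, by the definition of the forbidden sets.

Assume the claim for some $l<n$. Let $P$ be the set of strings $u$ of length $l$ for which every statement of $S(u)$ is present. Given at most $2n^2+1$ strings of length $l$, the number of $r$ for which $h_r$ is not injective on them is less than
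$$\binom{2n^2+1}{2}\,n\ \le\ 3n^5\ \le\ q/2 .$$
The value of $u$ at $(l,r)$ determines $h_r(u)$. So if $|P|>2n^2$, then more than $q/2$ coordinates each have more than $2n^2$ present statements. That gives more than $n^2q=nQ$ present statements, which is impossible. Hence $|P|\le2n^2$, and we may choose $r$ with $h_r$ injective on $P$. Put $j_{l+1}=(l+1,r)$.

Let $\beta$ be a present statement giving the value $(a,b)$ to $j_{l+1}$. Let $\zeta$ be any statement about $j_l$ with $\{\beta,\zeta\}$ present, and let $u\in P$ be the string that $\zeta$ fixes. Extend $\{\beta,\zeta\}$ to the coordinate $(l,r)$. The resulting statement about $(l,r)$ lies in $S(u)$ and does not form a forbidden pair with $\beta$, so $a=h_r(u)$. By the choice of $r$, the string $u$ is the same for all such $\zeta$.

We check that $\beta$ fixes $ub$. Let $\{\beta,\gamma\}$ be present.

- If $\gamma$ has level at most $l$, extend $\{\beta,\gamma\}$ to $j_l$. The statement $\zeta$ so obtained fixes $u$, and hence $\gamma\in S(u)$.
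- If $\gamma$ gives $(a',b')$ to $(l+1,r')$, then $b'=b$. Extend $\{\beta,\gamma\}$ to $(l,r')$. By the first case the new statement lies in $S(u)$, so $a'=h_{r'}(u)$. Hence $\gamma\in S(ub)$.

This completes the induction.

By (K1) and (K3), some statement $\beta$ about $j_n$ is present. The model $y$ is closed under $K$, and $\beta$ is settled in it. Clauses (K5) pass truth from $x_\beta=e_{\beta,Q}$ down to $d_\beta$. Lemma 2(a) now gives $y=y_u$ for some $u$. ∎

## 4 The teacher *Stand-In*

Let $G$ be a DNF formula on $n$ variables. For a term $\tau$ of $G$, let $O_\tau$ be the set of statements whose level $l$ and bit $b$ are such that $u_l=b$ contradicts $\tau$. Thus $u$ satisfies $\tau$ exactly when $S(u)$ misses $O_\tau$.

Choose independent random sets $R_1,\dots,R_{5n}\subseteq\Sigma$, putting each statement in each set independently with probability $1/Q$. The target is
$$\phi_G=\phi\bigl[\{R_i\cup O_\tau:\ 1\le i\le5n,\ \tau\text{ a term of }G\}\bigr].$$
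It is URC by Lemma 3, and its size is polynomial in $n$ and the number of terms. We compare it with a set of assignments that does not depend on the random choices:
$$M_G=\{\text{wide models of }K\}\ \cup\ \{y_u: G(u)=0\}.$$

**Lemma 5** *(a) With probability at least $1-2^{-n}$, every model of $\phi_G$ lies in $M_G$.*

*(b) Each fixed $y\in M_G$ satisfies $\phi_G$ with probability at least $1-5ne^{-n}$.*

*Proof.* (a) A given $R_i$ misses a given $S(u)$ with probability $(1-1/Q)^Q\ge1/4$. So, except with probability $2^n(3/4)^{5n}<2^{-n}$, every $S(u)$ is missed by some $R_i$. In that event Lemma 1 shows that $y_u$ violates $\phi_G$ whenever $G(u)=1$. By Lemma 4, all other models of $K$ lie in $M_G$.

(b) If $G(u)=0$, then $S(u)$ meets every $O_\tau$, so $y_u$ satisfies $\phi_G$. If $y$ is wide, a given $R_i$ misses all its present statements with probability at most $(1-1/Q)^{nQ}\le e^{-n}$. Apply Lemma 1 and a union bound. ∎

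**Stand-In.** This teacher answers as though the models of the target were exactly $M_G$, in the manner of the certificate lower bounds of [12]. It may attach a *witness* to an answer.

- It answers an entailment query with "implied" if all of $M_G$ satisfies the query. Otherwise it answers "not implied", and the witness is the first member of $M_G$, in a fixed order, that falsifies the query.
- It answers an equivalence query with the first assignment on which the hypothesis and $M_G$ disagree. This assignment is the witness if it lies in $M_G$.

If every model of $\phi_G$ lies in $M_G$, and every witness satisfies $\phi_G$, then all these answers are correct for $\phi_G$. We use equivalence queries only when $G$ is identically 1. The next lemma shows that the required disagreement then exists.

**Lemma 6** *A CNF sentence whose models are exactly the wide models of $K$ has at least $2^n/|\Sigma|$ clauses.*

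*Proof.* Each $y_u$ falsifies a clause of such a sentence. If there are fewer than $2^n/|\Sigma|$ clauses, one clause $C$ is falsified by $y_u$ for more than $|\Sigma|$ strings $u$.

From this set of strings, repeatedly delete a string that is the only remaining one to satisfy some statement. Each statement causes at most one deletion. We are left with a nonempty set $F$ in which no statement is true of exactly one member. So $F$ is admissible and $|F|\ge2$.

By Lemma 1, $y_F$ satisfies $K$. Two rivals are present in it, so by Lemma 4 it is wide. On the other hand, if all the $y_u$ with $u\in F$ give a variable the same value, then by its definition $y_F$ gives that value too. Hence $y_F$ falsifies $C$, a contradiction. ∎

**Proof of Theorem 2.** Let $G$ consist of the empty term, and let $\phi_*=\phi_G$. Then $M_G$ is the set of wide models. For large $n$ we have $2^{n/2}<2^n/|\Sigma|$, so by Lemma 6 no permitted hypothesis defines $M_G$. Treat the learner's output as one last equivalence query.

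Fix the learner's random bits. A derivation query is an entailment query together with one more bit. For each of the at most $2^{n/2}$ sequences of such bits, run the learner against *Stand-In*, stopping if it exceeds its bounds. These runs do not depend on $R_1,\dots,R_{5n}$, and together they have at most $2^{n+1}$ witnesses. By Lemma 5, except with probability
$$2^{-n}+2^{n+1}\cdot5ne^{-n}=2^{-\Omega(n)},$$
every answer of *Stand-In* in every one of these runs is correct for $\phi_*$.

Let the real teacher use the counterexample of *Stand-In* whenever it is correct. Outside the exceptional event, the real run is one of the runs above, so the learner's output has a counterexample. Averaging over the learner's random bits proves the theorem. ∎

**Extendable.** For Theorem 3 we must answer entailment queries as *Stand-In* does, in polynomial time. The following procedure uses membership queries to $G$ to decide whether a partial assignment extends to a member of $M_G$.

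**The procedure *Extendable*($\rho$)**

1. Extend $\rho$ by unit propagation with $K$. If there is a conflict, return "no".

2. For each settled $\beta$ with $d_\beta$ live, read off the string $u$ with $S_\beta=S(u)$, as in Lemma 2(a), and ask for $G(u)$. If no answer is 1, return "yes".

3. Take a $\beta$ for which the answer was 1. If $d_\beta$ is true, return "no". Otherwise make $d_\beta$ false and go to step 1.

Each pass but the last assigns a new variable, so the time is polynomial in $n$.

To check correctness, let
$$\mathcal R_G=\{\Sigma\setminus S(u): G(u)=1\}.$$
By Lemmas 1 and 4, the models of $\phi[\mathcal R_G]$ are exactly $M_G$. Step 3 is unit propagation with a clause of this sentence, so an answer "no" is correct.

Suppose the answer is "yes" and $d_\beta$ is live. Then $S_\beta$ has a statement for each coordinate. If it missed $\Sigma\setminus S(u)$ for some $u$ with $G(u)=1$, it would equal $S(u)$, and step 2 would have received the answer 1. So Lemma 3 applies to $\mathcal R_G$, and $\rho$ extends to a member of $M_G$.

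**Proof of Theorem 3.** Let $A$ predict URC sentences with entailment queries. We are to predict an unknown DNF formula $G$ with error at most $\epsilon$. By adding dummy variables, we may assume that $n$ exceeds $1/\epsilon$, the given bound on the size of $G$, and a suitable constant.

Run $A$ on the variables of $K$, with error parameter $\epsilon/2$ and a bound on the size of $\phi_G$. Cut it off at its time bound $T$, which is polynomial in $n$. Convert each example $u$ to $y_u$, labelled as a model exactly when $G(u)=0$. Answer an entailment query on a nontautological clause by applying *Extendable* to the partial assignment that falsifies it. On the fresh example $u$, predict $G(u)=0$ exactly when $A$ calls $y_u$ a model.

This simulation takes polynomial time and does not involve $R_1,\dots,R_{5n}$. Draw those sets afterwards. By Lemma 5, except with probability $2^{-n}+5nTe^{-n}$, all the answers and labels are correct for the URC sentence $\phi_G$, including the label of the fresh example. For large $n$ this probability is less than $1/(2n)<\epsilon/2$. Outside that event the simulation coincides with a run of $A$ on $\phi_G$, and such a run errs with probability at most $\epsilon/2$. The total error is at most $\epsilon$. ∎

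## 5 Why the Horn algorithms do not carry over

The algorithms of [4] and [9] do without the answer "subsumed" by comparing counterexamples. They take what two counterexamples have in common and ask whether it still violates the target.

Consider a target of Theorem 2 for which the event in Lemma 5(a) holds, and take any $k\le n$ counterexamples $y_{u_1},\dots,y_{u_k}$. Their common part leaves at most $nQ$ variables $x_\gamma$ live, so it has no wide extension. The clause that excludes this common part is therefore implied, however the strings were chosen. Unit propagation proves it by eliminating the codewords one at a time, possibly with a different unknown clause for each. The same clause is *subsumed* exactly when the $k$ counterexamples violate a common clause of the target. So here the entailment answer carries no information, while the extra bit of a derivation query tells the learner which counterexamples belong together.

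We have not tried to keep the construction small. It has $O(n^{33})$ variables, so the bound of Theorem 2 is $2^{\Omega(|V|^{1/33})}$. The best exponent remains open.

## References

[1] D. Angluin. *Requests for hints that return no hints.* Technical Report YALEU/DCS/RR-647, Yale University, 1988.

[2] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning* 5, 1990.

[4] D. Angluin, M. Frazier and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning* 9, 1992.

[5] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences* 50, 1995.

[6] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[7] A. del Val. Tractable databases: how to make propositional unit resolution complete through compilation. *KR*, 1994.

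[8] M. Frazier. *Matters Horn and other features in the computational learning theory landscape: the notion of membership.* Ph.D. thesis, University of Illinois, 1994.

[9] M. Frazier and L. Pitt. Learning from entailment: an application to propositional Horn sentences. *ICML*, 1993.

[10] E. Freuder. Synthesizing constraint expressions. *Communications of the ACM* 21, 1978.

[11] M. Gwynne and O. Kullmann. Generalising unit-refutation completeness and SLUR via nested input resolution. arXiv:1204.6529.

[12] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *Journal of the ACM* 43, 1996.

[13] L. Hellerstein and V. Raghavan. Exact learning of DNF formulas using DNF hypotheses. *Journal of Computer and System Sciences* 70, 2005.

[14] M. Hermo and A. Ozaki. New steps on the exact learning of CNF. arXiv:1609.03054.

[15] P. Kučera. Learning a propagation complete formula. *CPAIOR*, 2022.

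[16] P. Kučera and P. Savický. Bounds on the size of PC and URC formulas. arXiv:2001.00819.

[17] H. Ngo, E. Porat and A. Rudra. Efficiently decodable error-correcting list disjunct matrices and applications. *ICALP*, 2011.

[18] J. Schlipf, F. Annexstein, J. Franco and R. Swaminathan. On finding solutions for extended Horn formulas. *Information Processing Letters* 54, 1995.
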